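# Does Exponential Backoff Isolate Flows? A Service Curve for Memoryless Countdown and Starvation under Uniform Countdown

Claude

*Autonomous unpublished manuscript*

*Abstract*— Fair queuing guarantees a rate to a flow no matter what the other flows do. We ask whether binary exponential backoff, the access rule of IEEE 802.11, does the same. We consider $M$ identical stations on a slotted collision channel, with no window cap and no retry limit, where every packet counts down before its first attempt. Traffic may adapt to past transmissions but cannot see backoff counters. We find that the answer depends on the countdown distribution. If it is memoryless, with initial attempt probability $p<1/2$, every station has a stochastic service curve of rate $c(p)/M$ against all such traffic. If it is uniform, with initial window $W\ge4$, then for $M\ge M_0(W)$ the other stations can reduce the throughput of a greedy station to zero. They do so by timing their arrivals, without violating the protocol. Neither result uses a decoupling approximation.

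## I. INTRODUCTION

The value of Generalized Processor Sharing (GPS) [2] for quality of service lies in isolation. A backlogged flow obtains its share regardless of the other flows, so its delay can be bounded without a model of their traffic.

Bredel and Fidler [1] interpret the Distributed Coordination Function (DCF) of IEEE 802.11 as an emulation of GPS and derive a stochastic service curve for it. They represent the backoff procedure by i.i.d. exponential countdown values. In that model a contender does most harm by being greedy. With collisions and window doubling this monotonicity is lost. Greedy contenders drive one another into large windows, whereas contenders that pause can recover and return with small ones. The question is whether any guarantee survives.

In this paper we answer this question for the fully coupled backoff process with unboundedly many stages.

First, we prove isolation for memoryless countdown with initial attempt probability $p<1/2$ (Th. 1). A station is guaranteed the GPS rate $1/M$ up to a factor that depends only on $p$, even if the other stations collude and adapt to the whole history. The proof constructs a potential that averages the windows with the weights of a randomized scan of the backoff stages.

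Second, we prove that isolation fails completely for uniform countdown, the distribution that the standard prescribes (Th. 2). For every initial window $W\ge4$, finitely many compliant stations with adaptive arrivals can starve a greedy one.

Hence the customary replacement of uniform by memoryless countdown can turn a worst-case rate of zero into a rate of optimal order. These results concern the structure of the protocol. The constants are far from practical, and we make no claim for the capped windows of deployed networks.

Sect. II defines the model and discusses related work. Sect. III treats memoryless countdown and Sect. IV uniform countdown. The two sections are independent, and their notation is local. Sect. V concludes.

## II. BACKGROUND AND RELATED WORK

### A. Backoff Model

Time is counted in generic slots as in [3]. A slot is idle, a success, or a collision if it contains zero, one, or several transmissions. The head-of-line packet of each station has a *stage* $k\ge0$, the number of collisions it has suffered. A packet leaves only by a success. We compare two countdown rules.

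* *Memoryless.* A packet at stage $k$ transmits in each slot independently with probability $p2^{-k}$.
* *Uniform.* A packet that begins stage $k$ in slot $t$ draws a counter $X$ uniformly from $\{0,\dots,2^kW-1\}$ and transmits in slot $t+X$. The $2^kW$ possible slots form its *window*.

The value $W=16$ corresponds to $p\approx1/8$.

The system starts empty, and packets arrive at the beginning of slots. Traffic is *causal* if arrivals depend only on earlier arrivals, earlier transmissions, and independent randomness. We call this information the *history*. It does not include running counters. A station is *greedy* if it always has a packet.

### B. Related Work on Isolation

Most analyses assume greedy stations and a constant, independent collision probability [3]. Under this decoupling approximation the mean access delay is linear in $M$ [4], and the delay has a power tail [5]. The service curve in [6] uses the same approximation and takes saturation as the worst case.

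Without decoupling, Barletta and Borgonovo [7] identify $p<1/2$ as the ergodicity condition for greedy stations with memoryless countdown. They also treat Poisson arrivals. Combes, Mathieu, and Bonald [8] relate positive recurrence to the busy probability of the system with one station removed. We use that viewpoint in Sect. IV-D. Their simulations with greedy stations show similar behavior for the two countdown rules.

For stochastic arrivals and $p=1$, stability is studied in [9]–[11]. The best stable total rate reported in [12] is about $M^{-3/4}$. Potentials built from the windows go back to this line of work. With an unlimited population, arrivals at a small rate can jam the channel [13], also under windowed backoff with adversarial arrivals [14]. Lemma 3 is a variant of this effect.

We are not aware of an earlier per-station guarantee for exponential backoff against arbitrary cross traffic, or of a separation of the two countdown rules in this respect.

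## III. ISOLATION WITH MEMORYLESS COUNTDOWN

### A. A Service Curve for Arbitrary Cross Traffic

Let $a(n)$ and $d(n)$ be the arrival and departure times of packet $n$ of a tagged station. We use the max-plus service curve of [1].

**Theorem 1 (Isolation)** *Assume memoryless countdown with $0<p<1/2$. There are $c,C>0$, depending only on $p$, such that the following holds with $R=c/M$ for all $M$ and all causal traffic.*

*(i) If the tagged station is greedy, its throughput has limit inferior at least $R$ almost surely.*

*(ii) For all $n\ge1$ and $T\ge1$,*
$$\mathsf P\Big[d(n)\le\max_{1\le l\le n}\{a(n-l+1)+T+l/R\}\Big]\ge1-2^{CM}T^{-R}.$$

The order $1/M$ is optimal. The violation probability is a power law, as [5] suggests, and the bound is informative only for very large $T$.

A *configuration* is the multiset of stages of the head-of-line packets. Let $\beta$ be the probability that at least one of them transmits.

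**Lemma 1 (Potential)** *For $p<1/2$ there are $c\in(0,1/2]$ and $C$ with the following property. For every $M$ there is a function $F$ of the configuration with $0\le F\le\bar F:=2^{CM}$ that does not decrease when a stage-0 packet is added. Its change due to the transmissions of one slot, a successful packet being removed, satisfies*
$$\mathsf E[\Delta F]\ge p(2\beta-1)+2c/M.$$

*Proof of Th. 1:* While the tagged packet is at stage $k$, let $Z=2^k+\bar F-F$. The first term is dropped on delivery. It has drift $p(2\gamma-1)$, where $\gamma\le\beta$ is the probability that another station transmits. Arrivals can only lower $Z$. Given the history,
$$\mathsf E[\Delta Z]\le-2R,\qquad \mathsf E[(\Delta Z)^2]\le Z+2\bar F^2,\qquad \mathsf E|\Delta Z|^{1+R}\le Z^R+2\bar F^2 .$$
So the service time $D_n$ of packet $n$ has mean at most $(1+\bar F)/(2R)$.

From $(1+z)^{1+R}\le(1+z)(1+Rz)$ we get $\mathsf E[\Delta (Z^{1+R})]\le-RZ^R+\bar F^2$. Thus the sum of $Z^R$ over one service time has mean $2^{O(M)}$.

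Let $Y_n$ be the sum of the centered increments of $Z$ during the service of packet $n$. Martingale differences satisfy $\mathsf E|\sum\xi_j|^{1+R}\le2\sum\mathsf E|\xi_j|^{1+R}$ [15]. Hence the $Y_n$ are martingale differences with $\mathsf E|Y_n|^{1+R}\le B=2^{O(M)}$. For $l$ consecutive packets of one busy period the values of $F$ telescope, so
$$2R\sum D_j\le l+\bar F+\sum Y_j. \tag{1}$$
The strong law for martingales gives (i).

For (ii), apply Doob's inequality to the last $2^i$ packets up to $n$, for each $i$. The probability that $\sum_{j=n-l+1}^nY_j>y+l$ for some $l\le n$ is at most
$$O(B)\sum_{i\ge0}2^i(y+2^i)^{-1-R}=O(B/R)\,y^{-R}.$$
Outside this event, (1) for the busy period of packet $n$ gives the service curve with $T=(\bar F+y)/(2R)$. This proves (ii) for $T\ge\bar F/R$. For smaller $T$ the claim is trivial once $C$ is enlarged. ∎

### B. Construction of the Potential

Every window $2^k$ has drift close to $p(2\beta-1)$. The same holds for an average of windows with fixed weights. Equal weights do not work, because an arrival would take weight away from a large window. We therefore assign the weights from the highest stage downwards.

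Put $\kappa=1/2-p$ and $\eta=10^{-4}\kappa$. We choose, in this order, a large integer $k_*$, a number $q_0<1$ close to one, small $\zeta_0>0$, and small $x_0>0$. All depend only on $p$.

For real $H\ge2$ let $\mu$ be the law on $\{1,2,\dots\}$ that has mass $(1-j/H)^+$ above $j$. Define
$$q=q_0(2/H)^{3/2},\qquad f=q+\frac{1-q}H,\qquad e=\sum_{j\ge0}(1-q)^j\Big(1-\frac jH\Big)^+,$$
$$\zeta=\zeta_0H^{-1/4},\qquad\varphi=(1+\zeta)^3f,\qquad v=\min\{1-\varphi e,\ \zeta f/(4q)\}.$$

We have $fe<1$, because $(1-j/H)^+\le(1-1/H)^j$ with strict inequality for $j=2$. Also $fe=1/2+O(H^{-1/2})$. For small $\zeta_0$ it follows that $\inf_Hv>0$ and $v-\varphi e=O(H^{-1/4})$.

As $\varphi$ decreases strictly to zero, the following recursion determines $H_k$ from $H_0=2$. A subscript $k$ on the quantities above denotes evaluation at $H_k$.
$$\alpha_k=(1+\zeta_k)x_k,\quad y_k=\varphi_kx_k,\quad x_{k+1}=x_k-\alpha_ky_ke_k,\quad\varphi_{k+1}=(1-\alpha_kv_k)\varphi_k .$$

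**Lemma 2 (Parameters)** *For small $x_0$:*

*(a) $y_{k+1}\ge(1-\alpha_k)y_k$, $\;0\le q_k-q_{k+1}\le\zeta_k\alpha_kf_k/2$, and $q_{k+1}\ge0.9q_k$.*

*(b) $\alpha_k/\zeta_k$ and $\alpha_kf_k/q_k$ tend to zero with $x_0$, uniformly in $k$.*

*(c) $f_{k-d}\le2f_k$ if $0\le d\le k$ and $2^d\le1/\alpha_k$.*

*(d) $f_k=O(1/k)$ and $x_k-y_ke_k=\Omega(1/k)$.*

*Proof:* The first part of (a) follows from $v+\varphi e\le1$. Differentiation gives $-d\log f/d\log H\ge3/4$. So $q/\varphi^2$ increases with $H$, and $q_{k+1}\ge(1-2\alpha_kv_k)q_k$. This proves the rest of (a).

The recursion gives $1/\alpha_{k+1}\le1/\alpha_k+3$ and $f_{k+1}\ge(1-\alpha_k)f_k$, which imply (c). The first of these also gives $\sum\alpha_k=\infty$, so $H_k\to\infty$.

In step $k$, $\log(x_k/\varphi_k)$ changes by
$$O(\alpha_kH_k^{-1/4})=O\big((\varphi_k-\varphi_{k+1})\varphi_k^{-3/4}\big).$$
The sum of these terms is bounded independently of $x_0$. Hence $x_kH_k/x_0$ lies between two positive constants, which proves (b). Finally $1/x_{k+1}-1/x_k\to1/2$, which gives (d). ∎

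Let $K=\lceil C_1M\rceil\ge k_*$, with $C_1$ chosen last. Put $b_k=1/K$ for $K<k\le2K$ and $b_k=0$ otherwise. For a nonnegative vector $P$ on $\{1,2,\dots\}$ with total mass $|P|$, define
$$\sigma_k(P)=(1-q_k)P(1)+q_k|P|,\qquad(\mathsf T_kP)(m)=(1-q_k)P(m+1),$$
$$\mathsf R_kP=(1-\alpha_k)P+(\alpha_k|P|+b_k)\mu_k .$$

These maps describe a scan that intends to select the $m$-th next packet. It selects any packet early with probability $q_k$. On entering stage $k$ it redraws $m$ with probability $\alpha_k$.

Rank the packets so that $k_1\ge k_2\ge\cdots$. Start with $P=0$ above $k_1$ and $2K$, and descend through all stages. At stage $k$ apply $\mathsf R_k$ once, and then $\mathsf T_k$ once for each packet of that stage.

Let $P_i$ be the vector that reaches packet $i$. Put $r_i=|P_i|$ and $s_i=\sigma_{k_i}(P_i)$, and let $r_\infty$ be the final mass. All these vectors are nonincreasing, $\sum s_i=1-r_\infty$, and $s_i\ge q_{k_i}r_i$. Within stage $k$,
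$$r_{i+1}=r_i-s_i,\qquad s_{i+1}\le(1-q_k)s_i. \tag{2}$$

With $w_i=2^{k_i}$ and $\pi_{ij}=q_{k_i}(1-q_{k_i})^{j-i-1}$, set
$$u_k=2^k-1+\kappa(1-2^{-k}),\qquad\chi_i=\sum_{j>i}\pi_{ij}\frac{w_j^2}{w_i},\qquad\psi_i=\sum_{j>i}\pi_{ij}\frac{w_j}{w_i}\le1,$$
$$F=\sum_is_iU_i,\qquad U_i=u_{k_i}+\eta\chi_i .$$

We call $s_i$ the *weight* and $U_i$ the *payoff* of packet $i$. Clearly $0\le F\le2\cdot4^K$, and appending a stage-0 packet does not decrease $F$. The term $\chi_i$ will pay for interactions between packets of similar stage when the channel is almost always busy.

### C. Drift of the Potential

*Proof of Lemma 1:* Let $\gamma_i$ be the probability that a packet other than $i$ transmits. Then $\beta-\gamma_i=(1-\gamma_i)p/w_i$ and $1-\beta\le1-\gamma_i\le2(1-\beta)$. Write $\mathsf E[\Delta F]/p=D_s+D_c$ for the contributions of successes and collisions. We omit the stage subscript where it is clear.

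*Step 1: successes.* Removing packet $i$ passes on the additional vector $P_i-\mathsf TP_i\ge0$, of mass $s_i$. Each later packet takes at least a fraction $q_{k_i}$ of what remains of it. So this vector collects a payoff of at least $s_i\sum_j\pi_{ij}u_{k_j}\ge s_i(w_i\psi_i-1)^+$. For $l<i$ the removal lowers $\chi_l$ by at most $\pi_{li}w_i^2/w_l$. Hence $F$ drops by at most
$$s_iU_i-s_i(w_i\psi_i-1)^++\eta\sum_{l<i}s_l\pi_{li}w_i^2/w_l .$$

This happens with probability $(1-\gamma_i)p/w_i$. Using $\chi_i\le w_i\psi_i$ and $2^k-u_k\ge2p+\kappa$, we obtain
$$\begin{aligned}D_s+\sum\gamma_is_i&\ge(2\beta-1)(1-r_\infty)+(1-\beta)\sum s_i\Big[\frac\kappa{w_i}+\Big(\psi_i-\frac1{w_i}\Big)^+-4\eta\psi_i\Big]\\&\ge(2\beta-1)(1-r_\infty)+\frac\kappa4(1-\beta)\sum s_i\Big(\psi_i+\frac1{w_i}\Big).\end{aligned}\tag{3}$$

*Step 2: a single collision.* If $J$ packets of a stage collide, we regard its first $J$ ranks as moving up. This preserves the ranking. Let $z_i$ indicate that rank $i$ moves, and let primes denote new values. Then
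$$\Delta F=\sum s_i(U_i'-U_i)+\sum(s_i'-s_i)U_i' .$$

To bound the second sum, fix the payoffs $U'$ and perform the moves stage by stage, from the lowest to the highest. At stage $k$, with $w=2^k$, number the movers $1,\dots,J$. Let $P$ be the vector before $\mathsf R_k$, and put
$$\sigma^j=\sigma(\mathsf T^{j-1}P),\qquad\rho^j=|\mathsf T^{j-1}P|,\qquad f^j=\sigma(\mathsf T^{j-1}\mu)\le f.$$

Before the move, $s_j=(1-\alpha)\sigma^j+(\alpha\rho^1+b)f^j$. Afterwards the mover is scanned before $\mathsf R_k$. Since $\mathsf T_{k+1}\ge\mathsf T_k$, its weight is then at least $\sigma^j-(q_k-q_{k+1})\rho^j$. So the weight changes by at least
$$\alpha s_j-(q_k-q_{k+1})\rho^j-\frac{(\alpha\rho^1+b)f^j}{1-\alpha}.$$
Since $\mu\ge\mathsf T^J\mu$, the vector passed to the later ranks changes by at least
$$\mathsf R\mathsf T^JP-\mathsf T^J\mathsf RP\ge-\alpha(\sigma^1+\dots+\sigma^J)\,\mathsf T^J\mu .$$

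Substitute $\rho^1=\rho^j+\sum_{l<j}\sigma^l$, and use $(1-\alpha)\sigma^j\le s_j$ and $(1-\alpha)\rho^j\le r_j$. Lemma 2(a),(b) give $(\alpha f+q_k-q_{k+1})/(1-\alpha)^2\le y$. The total change at this stage is therefore at least
$$\sum_{j\le J}\big[U_j'(\alpha s_j-yr_j-2bf)-2\alpha s_j\Pi_j\big].$$
Here $\Pi_j$ is the payoff that the vector $\mathsf T^j\mu$ collects from the ranks after $j$, under the linear part of the scan.

This vector has mass at most one. At stage $k'\le k$ its entries are at most $1/H_{k'}$, so it gives weight at most $f_{k'}$ to a packet there. By Lemma 2(c) this is at most $2f$ for packets with $w_l\ge\alpha w$. Moreover $U_l'\le3w_l$, and
$$\min\{1,2fh\}\le(4f/q)\big(1-(1-q)^h\big)\qquad\text{for all }h\ge1.$$
Summation by parts gives $\Pi_j\le3w(4f\psi_j/q+\alpha)$.

We also have $2w-1\le U_j'\le2w(1+\eta\psi_j)$, $\;r_j\le s_j/q$, and
$$\frac{u_{k+1}-u_k}w-\frac\alpha w=1+\frac\kappa{2w^2}-\frac\alpha w\ge1-\frac{\alpha^2}{2\kappa}.$$
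By Lemma 2(b), the terms of order $\alpha^2s_j$ are covered by $2(\alpha-x)s_j$. Those of order $\alpha fs_j\psi_j/q$ total at most $\eta s_j\psi_j/40$. With $g_i=s_i+2(xs_i-yr_i)$ we conclude that
$$\Delta F\ge\sum_iz_iw_i\Big(g_i-\frac\eta{40}s_i\psi_i-6bf\Big)+\eta\sum_is_i(\chi_i'-\chi_i). \tag{4}$$

*Step 3: averaging over collisions.* Let $m_i=w_i\mathsf E[z_i]/p$. Within a stage the partial sums of $m_i$ dominate those of $\gamma_i$, and the totals agree. So $\sum h_i(m_i-\gamma_i)\ge0$ over a stage whenever $h_i$ is nonincreasing there.

For a stage $k$ with $N_k\ge1$ packets, sum over these packets to define
$$X_k=\sum s_i(m_i-\gamma_i)\ge0,\qquad S_k=\sum s_i,\qquad\lambda_k=1-(1-q_k)^{N_k-1}.$$
Split $\psi_i=\psi_i^=+\psi_i^<$ into the parts from the same stage and from lower stages. Then $\psi_i^=\le\lambda_k$. By (2) and Lemma 2(b), both $g_i-(1-\eta)s_i$ and $s_i(1-\psi_i^<)$ are nonincreasing within a stage. Hence, over each stage,
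$$\sum m_ig_i\ge\sum\gamma_ig_i+(1-\eta)X_k,$$
$$\sum m_is_i\psi_i^<\le\sum s_i\psi_i^<+X_k,\qquad\sum m_is_i\psi_i^=\le\lambda_kS_k+X_k .$$

In a collision, the $j$-th term of $\chi_i$ is multiplied by at least $4^{z_j}0.45^{z_i}\ge1+0.8z_j-0.55z_i$. With $\gamma_*=\min\gamma_j$ this gives
$$\mathsf E[\chi_i'-\chi_i;\text{ collision}]/p\ge0.8\gamma_*\psi_i^<-0.55\,m_i(\psi_i^=+\psi_i^</2).$$
Inserting these bounds into (4) yields
$$D_c\ge\sum\gamma_ig_i+(1-2\eta)\sum X_k-\frac{6\beta Mf_K}K+\eta\Big[(0.8\gamma_*-0.3)\sum s_i\psi_i^<-0.6\sum\lambda_kS_k\Big]. \tag{5}$$

*Step 4: the last term of (5).* Suppose $\beta\le0.99$. Chebyshev's sum inequality and the concavity of $t\mapsto1-(1-q)^t$ give $\sum s_i\psi_i^=\ge\lambda_kS_k/2$ over each stage. So the term is at least $-1.2\eta\sum s_i\psi_i$, which the $\psi$-part of (3) covers.

Suppose $\beta>0.99$. Then $\gamma_*\ge0.98$, so the first part of the term is nonnegative. The second part is at least $-72\eta\sum X_k$, because
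$$X_k\ge\lambda_kS_k/120. \tag{6}$$

To prove (6), let $N_k\ge2$ and number the packets of the stage from one. Let $J_i$ count the transmitters among the first $i-1$. Then
$$X_k=\sum_i\mathsf E[s_{1+J_i}-s_i;\text{ a packet other than }i\text{ transmits}].$$
For $i\ge2$, Markov's inequality shows that this event and $J_i<3(i-1)/4$ hold together with probability at least $0.3$. Let $h=\lfloor N_k/2\rfloor$. Each difference $s_l-s_{l+1}$ with $l\le h$ is then counted for at least $l/3$ values of $i$. Hence
$$X_k\ge0.1\sum_{l\le h}(s_l-s_{h+1})\ge0.1\sum_{l\le h}s_l\big(1-(1-q)^{h+1-l}\big)\ge0.1\cdot\frac{S_k}3\cdot\frac{\lambda_k}4 .$$
The last step again uses Chebyshev's inequality and concavity.

Now add (3) and (5), and replace $\gamma_i$ by $\beta$ in $2\gamma_i(xs_i-yr_i)$. This costs at most $2x_0(1-\beta)s_i/w_i$. We obtain
$$\frac{\mathsf E[\Delta F]}p\ge(2\beta-1)(1-r_\infty)+2\beta\sum(xs_i-yr_i)-\frac{6\beta Mf_K}K+G, \tag{7}$$
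where $G=\frac\kappa8(1-\beta)\sum s_i/w_i+\frac12\sum X_k$.

*Step 5: telescoping.* Define
$$V_k(P)=\sum_mP(m)\Big(x_k-y_k\sum_{j=0}^{m-1}(1-q_k)^j\Big).$$
Direct computation and Lemma 2(a) give
$$V_k(P)-V_k(\mathsf T_kP)=x_k\sigma_k(P)-y_k|P|,$$
$$V_k(\mathsf R_kP)\ge V_{k+1}(P)+b_k(x_k-y_ke_k).$$
Summing along the scan and using Lemma 2(d), we get $\sum(xs_i-yr_i)\ge c_1/K-x_0r_\infty$ for some $c_1(p)>0$. Choose $C_1\ge1$ so large that $6Mf_K\le c_1$. Then (7) becomes
$$\mathsf E[\Delta F]/p\ge(2+c_1/K)\beta-1+\big[(1-2\beta-2\beta x_0)r_\infty+G\big]. \tag{8}$$

*Step 6: the unselected mass.* The bracket in (8) is nonnegative if $\beta\le1/4$. For $\beta>1/4$ it suffices to show $G\ge2r_\infty$.

Let $i$ be the first packet of an occupied stage $k\le K$. Then $r_\infty\le(1-q_k)^{N_k}s_i/q_k$. If $\beta\le0.99$, then $G\ge\kappa2^{-k}s_i/800$. If $\beta>0.99$ and $N_k\ge2$, then $G\ge q_ks_i/240$ by (6).

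Suppose $N_k>1.5^k$ for some $k>k_*$. Then $k\le K$. Since $q_k\ge0.9^k/2$, these bounds give $G\ge2r_\infty$ for $k_*$ large in terms of $\kappa$.

Otherwise all packets above stage $k_*$ are silent with probability at least $0.99$. So some stage $k\le k_*$ is occupied. If $\beta>0.99$, one such stage holds two packets, because $\prod_{k\ge0}(1-2^{-k-1})>0.28$. For $q_0$ close to one and $x_0$ small, $1-q_{k_*}$ is so small that again $G\ge2r_\infty$.

We drop the bracket in (8) and multiply $F$ by $2/(2+c_1/K)$. This proves the lemma. ∎

## IV. STARVATION WITH UNIFORM COUNTDOWN

**Theorem 2 (Starvation)** *Assume uniform countdown with $W\ge4$. There is $M_0(W)$ such that for all $M\ge M_0(W)$ the other stations have causal traffic under which the throughput of a greedy tagged station converges to zero almost surely.*

Write $w_k=2^kW$. The cross traffic must keep the channel busy more than half of the time without losing its own packets in high stages.

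Consider clearing the channel whenever a cross packet reaches the last fraction $\epsilon$ of its window. This lowers its collision probability by order $\epsilon$. It costs only order $\epsilon^2w_k$ slots on average, because most countdowns end earlier.

Suppose the busy fraction is $1/2+\delta$ and there are about $\nu$ packets per stage. With $\epsilon$ of order $\delta$, half of the excess $\delta$ pays for this protection over order $1/(\nu\delta)$ stages. That lowers $\nu$ by an amount independent of $\delta$. So finitely many repetitions suffice, and a positive excess remains. The following construction makes this precise.

### A. The Cross Traffic

Fix $\delta_0=2^{-20}$ and $\theta=10^{-4}$. Choose, in this order, $\varepsilon$ small, $k_0$ large, and $k_1$ large. Let $T_0=w_{k_0}/\delta_0$. For $j\ge1$ put
$$y_j=1/\delta_j=2^{\lfloor k_1/100\rfloor+j},\qquad\bar\nu=y_1^{1/4}.$$
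Let $J$ be minimal with $\bar\nu e^{-\theta(J-1)/\bar\nu}\le\theta$. Set
$$k_{j+1}=k_j+\lceil\theta y_j/\bar\nu\rceil\quad(1\le j<J),\qquad K=k_{J+1}=k_J+y_J^2 .$$
Let $T_j=y_j^{60}w_{k_j}$ for $1\le j\le J$, and $b_j=1/2+\delta_j$ for $0\le j\le J$.

*Band $j$* consists of the stages $k_j<k\le k_{j+1}$. Put $m_k=\sqrt\varepsilon\,w_{k_0}2^{(k-k_0)/100}$ in band 0 and $m_k=y_j^5$ in band $j\ge1$.

Time is divided into nested *$j$-frames* of length $T_j$. In the following, packets are cross packets, and a slot is *busy* if one of them transmits. Each packet is injected at an empty station.

A 0-frame is *active* unless one of these rules applies at its start.

* *Quota rule $j$*, for $1\le j\le J$. The current $j$-frame already contains at least $b_jT_j$ busy slots.
* *Band rule $j$*, for $0\le j\le J$. Some stage $k$ of band $j$ holds at least $m_k$ packets. For $j\ge1$ the rule also applies if a packet at such a stage has at most $10\delta_jw_k$ slots left in its window.
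* *Top rule.* Some packet is above stage $K$.

Packets are injected only within active frames. Two are injected after each collision-free slot of the frame. This stops once the frame contains $b_0T_0$ busy slots or its injections would exceed $\varepsilon T_0$.

A packet at stage at most $k$ was injected within the last $2w_k$ slots. Hence, for $k_0\le k\le K$, there are never more than
$$n_k=3\varepsilon T_0+\sum_{k_0<i\le k}m_i$$
such packets. By the top rule, $\lceil n_K\rceil$ cross stations suffice. These bounds hold whatever the tagged station does.

Band $j\ge1$ has at least $\sqrt{y_j}$ stages. So $w_{k_{j+1}}/w_{k_j}$ exceeds every fixed power of $y_{j+1}$ that we use. In that band $k\le y_j^3$ and $n_k\le y_j^8$. It follows that
$$\sum_{k_0<k\le K}\frac{n_k}{w_k}\le\delta_0,\qquad\sum_{k_j<k\le K}\frac{n_k}{w_k}\le y_j^{-3}\quad(j\ge1). \tag{9}$$

We use three facts about uniform counters.

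(F1) Until a countdown ends, everything else evolves as if its counter were maximal. So the expected number of transmissions of a given kind that its own transmission meets is their expected number in its window, given a maximal counter, divided by the window length. The same holds for the number of slots with a given property of the other packets.

(F2) For $k_0<i\le K$, an interval of $\ell\ge w_i$ slots contains on average at most $7n_i\ell/w_i$ stage-$i$ transmissions. Indeed, at most $n_i$ such countdowns are running at its start. A new one lasts at least $w_i/2$ slots with probability at least $1/2$, and at most $n_i(2\ell/w_i+1)$ such long ones can start.

(F3) A packet transmits on average at most $k+5$ times in $w_k$ slots. It transmits at most once per stage, and a new countdown above stage $k+1$ ends in time with probability at most $1/4$.

Facts (F2) and (F3) remain true given the counters running at the start of the interval.

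In Lemmas 3–6 the tagged station is silent from the start of the interval considered. All expectations are conditional on the history at that time.

### B. Filling a Frame

**Lemma 3 (Jamming)** *An active 0-frame reaches $b_0T_0$ busy slots with probability at least $1-\varepsilon$.*

*Proof:* Remove both stopping conditions and allow unlimited stations. Let $\tau=\varepsilon^2/22$ and choose $d$ with $2^{-d}\le\tau^2/4$. Consider the $h$ values of $k$ with $1/\tau\le w_k\le T_0$. Note that $h\to\infty$ as $k_0\to\infty$.

Let $C_k(t)$ count the collision-free slots of the frame among the $w_k$ slots before $t$. They cause $2C_k(t)$ injections and at most $C_k(t)$ departures. So at least $C_k(t)$ of these packets are present at $t$. Dividing the frame into blocks of length $w_k$ shows that at most $4\tau T_0$ collision-free slots have $C_k(t)<\tau w_k$.

Draw all counters of a packet in advance. Call it *fast* if its counter for stage $k+d$ is below $w_k$, which has probability $2^{-d}$. On average at most $\tau T_0$ slots have more than $\tau w_k/2$ fast injections within the last $w_k$ slots. The other packets injected in those slots are at stage at most $k+d$. So, apart from $5\tau T_0$ slots on average, every collision-free slot has at least $\tau w_k/2$ packets at stages up to $k+d$.

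Apart from $10\tau T_0$ slots on average, this holds for at least $h/2$ values of $k$. The sum of the reciprocal windows of all packets is then at least $h\tau2^{-d}/8$.

Given the history, packets transmit independently, each with probability at least its reciprocal window. For large $h$, a slot with such a sum is therefore collision-free with probability at most $\tau$.

So the mean number of collision-free slots is at most $11\tau T_0$. With probability at least $1-\varepsilon$ there are at most $\varepsilon T_0/2$ of them. In that case the original process reaches its quota within its injection budget. ∎

### C. The Flow of Packets through the Stages

Let $\Delta_j=63\log_2y_j$, and define
$$c_k=\begin{cases}1,&w_k<T_0/\delta_0,\\ \frac12+30\delta_0,&\text{all other }k\le k_1+\Delta_1,\\ \frac12-3\delta_j,&k_j+\Delta_j<k\le k_{j+1},\ \ 1\le j\le J,\\ \frac12+2\delta_j,&k_{j+1}<k\le k_{j+1}+\Delta_{j+1},\ \ 1\le j<J.\end{cases}$$
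Put $\nu_k=\varepsilon w_k\prod_{i<k}c_i$ for $k\le K+1$.

Consider an interval of $\ell\ge w_{k_1}$ slots. Call a countdown *old* if it is the current countdown of a packet inherited from before the interval. Let $Z_k$ be the expected number of old stage-$k$ countdowns that end in the interval, and $Z=\sum Z_k$. Let $S_k$ be the expected number of other stage-$k$ countdowns that start in it. Let $\hat k$ be the largest $k\le K$ with $w_k<4\ell$.

**Lemma 4 (Flow)** *For $k\le\hat k+1$,*
$$S_k\le\nu_k(\ell+2T_0)/w_k+2kZ',\qquad Z'=(\hat k+2)(n_{\hat k}+1)Z .$$
*For $k>K$ we have $S_{k+1}\le w_k^{-1/2}S_k+Z_k$.*

*Proof:* During a countdown at stage $k>K$, injection stops within $T_0$ slots. By (F1) and (F3) its collision probability is at most $(T_0+n_K(k+5))/w_k\le w_k^{-1/2}$. This proves the second claim. If $w_k\ge4\ell$, a new countdown ends in the interval with probability at most $1/4$. So $S_{k+1}\le S_k/4+Z_k$ for all $k>\hat k$.

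Now let $k\le\hat k$ with $c_k<1$. We first bound the probability that a new stage-$k$ countdown meets a transmission of stage at most $k$.

Once a $j$-frame has reached its quota, injection stops within $T_0$ slots, and at once if $j=0$. After $2w_{k_j}$ further slots all packets are above stage $k_j$. So at most $b_jT_j+4w_{k_j}$ slots of the frame contain a transmission of stage at most $k_j$. By (F1) and (F2), for $k>k_j$ the probability is at most
$$\Big(b_j+\frac{4w_{k_j}}{T_j}\Big)\Big(1+\frac{2T_j}{w_k}\Big)+7\sum_{k_j<i\le K}\frac{n_i}{w_i}.$$

If $k$ lies in band $j\ge1$, the band rule stops injection near the end of the window. The second factor then improves to $1-10\delta_j+3T_j/w_k$. Note that $w_k\ge y_j^3T_j$ for $k>k_j+\Delta_j$. Use $j=0$ in the second case of the definition of $c_k$, and the displayed $j$ in the others. With $e_k=7n_k/w_k$, (9) shows that the probability is at most $c_k-2e_k$.

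We count collisions with higher stages from the side of the higher packet. A new higher countdown meets on average at most $e_k$ stage-$k$ transmissions, by (F1) and (F2). An old one meets at most $n_k$. With $\bar S_k=\sum_{i\ge k}S_i<\infty$ we get
$$S_{k+1}\le(c_k-2e_k)S_k+e_k\bar S_{k+1}+(n_k+1)Z .$$

Summing over the stages from $k$ on gives $\bar S_{k+1}\le0.6\bar S_k+7\delta_0\bar S_{k+1}+Z'$. So $\bar S_{k+1}\le2S_k+4Z'$, and therefore $S_{k+1}\le c_kS_k+2Z'$. This inequality is trivial when $c_k=1$. The first claim follows by induction from $S_0\le\varepsilon(\ell+2T_0)$. ∎

Next we bound the time for which band rule $j$ switches frames off. A new countdown at a stage $k$ of that band can be charged on average at most
$$t_k=(w_k+T_0)/m_k+200\delta_j^2w_k$$
slots, where the second term is absent for $j=0$. The first term accounts for the limit $m_k$. For the second, the countdown reaches the end zone of its window with probability at most $10\delta_j$, and then switches off at most $20\delta_jw_k$ slots. We claim that
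$$\sum_{k\in\text{band }j}\frac{\nu_kt_k}{w_k}\le\frac{\delta_j}{10}\quad(0\le j\le J),\qquad\nu_{K+1}\le e^{-y_J}. \tag{10}$$

For $k_0<k\le k_1+\Delta_1+1$ we have $\nu_k\le\varepsilon\delta_0^{-2}w_{k_0}(1+60\delta_0)^{k-k_0}$. So the sum for band 0 is $O(\sqrt\varepsilon\,\delta_0^{-3})$, as required for small $\varepsilon$.

In band $j\ge1$ the largest value of $\nu_k$ is $\hat\nu_j=\nu_{k_j+\Delta_j+1}$. The bound above gives $\hat\nu_1\le\bar\nu$ for large $k_1$. Since $\Delta_j$ and $\Delta_{j+1}$ are negligible compared to the length of band $j$,
$$\hat\nu_{j+1}\le\hat\nu_je^{-\delta_j(k_{j+1}-k_j)}\le\hat\nu_je^{-\theta/\bar\nu}.$$
Hence $\hat\nu_J\le\theta$.

In each band $j\ge1$ we now have $\sum\nu_k\le2\theta y_j$. For $j<J$ this follows from the length of the band. For $j=J$ it follows from the decay by $1-6\delta_J$ per stage, which also gives the bound on $\nu_{K+1}$. As $400\theta=0.04$, this proves (10).

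### D. The Busy Fraction and the Tagged Station

Order the rules as band 0, quota 1, band 1, …, quota $J$, band $J$, top. Call a slot *$j$-good* if it is busy or lies in a 0-frame where band rule $j$ or a later rule applies. The *deficit* of a $j$-frame is $D_j=(b_jT_j-\#\{j\text{-good slots}\})^+$.

**Lemma 5 (Quotas are met)** *For $0\le j\le J$, $\mathsf E[D_j]\le\delta_jT_j/20$.*

*Proof:* For $j=0$ use Lemma 3. Assume the claim for some $j<J$, and write $y=y_{j+1}$. Split a $(j+1)$-frame into $y^{30}$ blocks of length $\ell=y^{30}w_{k_{j+1}}$. Each block is a union of $j$-frames. Let $L$ count the slots of a block that lie in 0-frames where band rule $j$ applies.

Before the first active frame of the block, the rule can apply only during the first $2w_{k_{j+1}}$ slots. We apply Lemma 4 to the $\ell$ slots that begin with that frame. Here $k_{j+1}\le\hat k\le k_{j+2}$.

At most $y^8$ old packets have stage at most $k_{j+2}$. An old packet at a stage $k$ in band $i\ge j+2$ has more than $10\delta_iw_k$ slots left, since the frame is active. Its countdown therefore ends in the interval with probability at most $y_i\ell/w_k$. These probabilities sum to at most one over all such packets. Thus $Z\le y^8+1$, and Lemma 4 and (10) give
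$$\mathsf E[L]\le\delta_j\ell/10+y^{26}w_{k_{j+1}}\le\delta_j\ell/5 .$$

If quota rule $j+1$ applies somewhere in the frame, then $D_{j+1}=0$. Otherwise every $j$-good slot is $(j+1)$-good or is counted in some $L$. In both cases
$$D_{j+1}\le\Big(\sum D_j+\sum L-\delta_jT_{j+1}/2\Big)^+ .$$

The contribution of a block to the two sums lies in $[0,2\ell]$ and has conditional mean at most $\delta_j\ell/4$. By orthogonality of martingale differences,
$$\mathsf E[D_{j+1}]\le2\ell y^{15}=2T_{j+1}y^{-15}\le\delta_{j+1}T_{j+1}/20.\qquad∎$$

Call a slot *regular* if it is busy and no packet is above stage $K$. From now on $C$ denotes constants that depend only on $W$.

**Lemma 6 (Persistent load)** *Suppose no packet is above stage $K+1$. For all sufficiently large $\ell$, uniformly in the history, the expected fraction of regular slots among the next $\ell$ lies in $[1/2+\delta_J/2,\ 0.7]$. The expected time average of the largest window is at most $C$.*

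*Proof:* Here $Z\le n_K$, and $Z_k=0$ for $k>K+1$. Lemma 4 gives $S_k\le\nu_k\ell/w_k+C$ for $k\le K+1$, and then
$$\sum_{k>K}w_kS_k\le2e^{-y_J}\ell+C,\qquad\sum_{k>K}w_k^2S_k\le C\ell .$$
The second inequality proves the last claim.

By Lemma 5 there are on average at least $(b_J-\delta_J/20)\ell-C$ slots that are $J$-good. By (10), band rule $J$ accounts for at most $\delta_J\ell/10+C$ of them. The top rule and the presence of packets above $K$ account for at most $4e^{-y_J}\ell+C$. The others are regular, which gives the lower bound.

For the upper bound, the count with $j=0$ in the proof of Lemma 4 gives at most $(b_0+11\delta_0)\ell+C$ regular slots on average. ∎

*Proof of Th. 2:* Choose $k^*$ so that Lemma 6 applies to all $\ell\ge w_{k^*}$. The traffic consists of i.i.d. cycles. Each starts with empty cross stations and a new tagged packet, and has three parts.

*Start-up.* At each stage $k<k^*$, if the tagged station reaches the last slot of its window, inject one packet in that slot. With positive probability this happens at all these stages, each injected packet collides at once, and each except the last succeeds in the next slot. As soon as anything else is observed, go to the third part.

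*Load.* Run the traffic of Sect. IV-A, with frames starting now. The one inherited packet is covered by the slack in $n_k$. Continue as long as every tagged transmission falls in a regular slot.

After such a collision no cross packet is above stage $K+1$. By (F1) and Lemma 6, each tagged countdown therefore continues the load with conditional probability in $[1/2+\delta_J/2,\ 0.7]$. So the mean cycle length is at least a positive multiple of
$$\sum_{k\ge k^*}2^k(1/2+\delta_J/2)^k=\infty .$$

The mean number of tagged countdowns in this part is finite. By (F1) and Lemma 6, the largest cross window at the end of each has conditional mean at most $C$. So the largest cross window at the end of the load has finite mean.

*Draining.* Inject nothing. Wait until the cross stations are empty, and then until the next tagged success.

The gaps between tagged transmissions dominate i.i.d. uniform variables on $\{1,\dots,W\}$. Since $W\ge4$, a window of length $w_k$ contains on average at most $0.4w_k+C$ of them. By (F1) and (F3), a new cross countdown at a sufficiently high stage collides with probability at most $0.45$. A cross packet at stage $k$ therefore leaves within $Cw_k$ slots on average. So the time to empty the cross stations has finite mean.

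The number of tagged successes in a cycle exceeds this time by at most two. Thus cycles are almost surely finite, have infinite mean length, and contain a number of tagged successes with finite mean. The strong law of large numbers gives throughput zero, with $M_0=\lceil n_K\rceil+1$. ∎

In particular, under the assumptions of Th. 2 no positive long-term rate can be guaranteed to a station without restricting the cross traffic.

## V. CONCLUSIONS

We examined whether binary exponential backoff without a window cap or retry limit shares the isolation property of GPS. With memoryless countdown and $p<1/2$ it does, at a rate of order $1/M$ against all causal traffic. With uniform countdown and $W\ge4$ it does not, once sufficiently many stations adapt their arrivals to the history.

Bredel and Fidler [1] found that the type of the countdown distribution matters more than its parameters, and that uniform values are fairer than exponential ones among greedy stations. For isolation the type is again decisive, but the order is reversed. The age of a uniform countdown reveals when it is about to end, and cross traffic can exploit this.

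Our threshold $M_0(W)$ is astronomically large. Its true size remains open, as do the cases of non-adaptive cross traffic and of capped windows.
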